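# Incremental stability of primal-dual dynamics for multi-block problems with polyhedral or separable regularizers and no rank condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We analyze the primal-dual flow of the proximal augmented Lagrangian for a smooth strongly convex term and multiple regularizers composed with a fixed matrix of any rank. Each regularizer is polyhedral or a sum of arbitrary convex functions of one variable. The problem may change arbitrarily fast, as long as the convexity and smoothness moduli and the facet normals stay fixed. Such a flow need not be contractive, and its equilibrium sets may be unbounded. We prove that it is nevertheless incrementally stable in $L_\infty$ and $L_1$, for all positive algorithm parameters, with gains independent of offsets, weights, and initial conditions. In particular, the multipliers stay bounded whenever the frozen problems admit uniformly bounded primal-dual solutions. No Slater condition or error bound is needed. We derive tracking bounds, a delay margin, and a sharp global $O(1/t)$ rate for fixed problems that have a multiplier. We also show that the gains can be exponential in the number of constraints, and that the estimates can fail for the group lasso and for every non-polyhedral cone.

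***Index Terms*—** Gradient flow dynamics, incremental stability, Lyapunov functions, proximal augmented Lagrangian, time-varying optimization.

## I. Introduction

Our subject is the time-varying multi-block problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; f_t(x)+\sum_{i=1}^r g_{i,t}(T_ix), \tag{1}$$

where $f_t$ is smooth and strongly convex, each $g_{i,t}$ is closed, proper, and convex, and the matrices $T_i$ are fixed. We stack the $T_i$ into $T\in\mathbb R^{m\times n}$ and write the sum as $g_t(Tx)$. Constraints enter through indicator functions.

The primal-dual flow of the proximal augmented Lagrangian (PAL) [2] treats the blocks of (1) in parallel. If $T$ has full row rank, flows of this type are globally exponentially stable [2], [3] and contractive [4], [5]. For equality constraints, one can instead work modulo a fixed kernel [6]. Contraction is what makes these flows usable online. It ensures that bounded disturbances cause bounded errors, slow changes are tracked, periodic data produce periodic responses, and small delays are harmless.

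Multi-block problems often violate the rank condition. Ozaslan and Jovanović [1] addressed this case by proving exponential convergence after a finite time, under a local dual error bound and for a small dual gain. They pointed out that the equilibria may form an unbounded continuum, which falls outside the usual stability theory. Semi-global extensions appear in [7], obstructions to global exponential stability in [7]–[9], and identification times for degenerate problems in [10]. These results concern one fixed problem, and they do not cover data that change before the finite time has elapsed.

For time-varying problems, the usual remedies are to regularize the Lagrangian [11]–[13], which shifts the solution, or to assume a Slater point [14]. Without them, the multipliers are integrators whose neutral directions change with the active set. To our knowledge, it was not known whether they even remain bounded.

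We show that the robustness properties listed above survive without any rank condition when the regularizers are polyhedral or separable. Our main result, Theorem 5, consists of three estimates for the unmodified flow:

- Two trajectories stay close for all time if the cost perturbation and the *running integral* of any other disturbance are small.
- Without disturbances, their difference has finite length and an integrable primal part.
- Arbitrary switching among problems with uniformly bounded primal-dual solutions cannot wind up the multipliers.

The proof is related to the perceptron cycling theorem [15] and to Meshulam's theorem on products of affine projections [16], extended to polyhedra in [17]. Finite variation for products of linear maps was studied in [18], [19]. Sensitivity to cumulative perturbations was studied for polyhedral reflection maps in [20] and for piecewise constant subgradient fields in [21]. The PAL flow is neither a product of projections nor a gradient flow. We handle it by combining a cross term of the kind used in [3] with an explicit convex Lyapunov function built from intersections of the neutral subspaces.

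Section II introduces the dynamics. Section III contains the main theorem, its consequences, and its limits. Section IV concludes, and the remaining proofs are in the Appendix.

## II. Problem formulation and background

Let $\|\cdot\|$ be the Euclidean norm. For $\mu>0$, let $\mathbf{prox}_{\mu g}(v)$ and $M_{\mu g}(v)$ be the minimizer and the minimum of $g(z)+\|z-v\|^2/(2\mu)$. The PAL of (1) is

$$\mathcal L_{\mu,t}(x;y)=f_t(x)+M_{\mu g_t}(Tx+\mu y)-\tfrac\mu2\|y\|^2 .$$

Descent in $x$ and ascent in $y$ with gain $\alpha>0$ give

$$\dot x=-\nabla f_t(x)-T^T(y+e/\mu),\qquad \dot y=\alpha e,\qquad e=Tx-\mathbf{prox}_{\mu g_t}(Tx+\mu y). \tag{2}$$

With $\psi=(x,y)$, we write (2) as $\dot\psi=-F_t(\psi)$. The zeros of $F_t$ form the set

$$\Psi_t^\star=\{(x,y):\ \nabla f_t(x)+T^Ty=0,\ \ y\in\partial g_t(Tx)\}$$

of primal-dual solutions of the problem frozen at time $t$. If this set is nonempty, all its points have the same primal part $x_t^\star$.

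We also consider the disturbed system

$$\dot{\tilde\psi}=-F_t(\tilde\psi)+(c(t),0)+w(t). \tag{3}$$

Here $c$ is a measurable, locally bounded error in the gradient of the cost, and $w$ is a locally integrable disturbance in both channels.

We assume that $\nabla f_t(x)$ and $\mathbf{prox}_{\mu g_t}(v)$ are measurable and locally bounded in $t$. No continuity in $t$ is required. Under Assumption 1 below, $F_t$ is Lipschitz uniformly in $t$, so solutions exist for all $t\ge0$.

## III. Incremental stability of primal-dual dynamics

*Assumption 1:* Every $f_t$ is $m_f$-strongly convex and has an $L_f$-Lipschitz gradient.

### A. Structural condition on the regularizers

*Assumption 2:* There is a finite set $\mathcal P$ of orthogonal projectors on $\mathbb R^m$ such that, for all $t$, $v$, and $v'$,

$$\mathbf{prox}_{\mu g_t}(v)-\mathbf{prox}_{\mu g_t}(v')\in\operatorname{conv}\{P(v-v'):P\in\mathcal P\}. \tag{4}$$

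*Lemma 1:* Assumption 2 holds if each block is of one of the following types.

1. A sum of closed proper convex functions of single coordinates, which may change arbitrarily with $t$.
2. A polyhedral function $\omega(t)\max_j\big(\langle a_j,z\rangle-\beta_j(t)\big)$ restricted to a nonempty polyhedron $\{z:\langle a_j',z\rangle\le\beta_j'(t)\ \forall j\}$, with $\omega(t)>0$ and finitely many fixed vectors $a_j$, $a_j'$.

The set $\mathcal P$ depends only on the block sizes and on the vectors $a_j$, $a'_j$.

*Proof:* See Appendix A. ■

The first type includes functions such as $|z|^{3/2}$, for which the dual error bound of [1] can fail.

We call a constant *structural* if it depends only on $T$, $\mathcal P$, $m_f$, $L_f$, $\alpha$, and $\mu$. The letter $C$ denotes structural constants, which may differ between occurrences.

### B. Lyapunov-based analysis

To each $P\in\mathcal P$ we attach the subspace of neutral directions

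$$K_P=\{0\}\times(\ker T^T\cap\ker P).$$

The first step is to find one metric in which every mode of the flow is strictly dissipative transversally to its own $K_P$.

*Lemma 2 (Common metric):* Under Assumptions 1 and 2, there are a structural inner product $\langle\cdot,\cdot\rangle_*$ and structural constants $0<a\le b$ with the following properties. Let $|\cdot|$ be the associated norm and $d_P$ the distance to $K_P$. Let $\mathcal J_P$ be the set of linear maps $J$ such that, for all $v$,

$$Jv\perp K_P,\qquad \langle v,Jv\rangle_*\ge a\,d_P(v)^2,\qquad |Jv|\le b\,d_P(v). \tag{5}$$

Then every vector $(c,0)$ is orthogonal to every $K_P$. Moreover, for all $t$, $\psi$, and $\psi'$,

$$F_t(\psi)-F_t(\psi')=\sum_{P\in\mathcal P}\lambda_PJ_P(\psi-\psi') \tag{6}$$

for some convex weights $\lambda_P$ and some $J_P\in\mathcal J_P$. Along measurable curves $\psi(t)$ and $\psi'(t)$, these can be chosen measurably in $t$.

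*Proof:* See Appendix B. ■

From now on, orthogonality and distances in the state space refer to this metric. If $T$ has full row rank, all $K_P$ are trivial and Lemma 2 says that (2) is contractive. Otherwise, a weight $\lambda_P$ may be arbitrarily small, and (6) provides no uniform decay rate. The next lemma replaces that rate.

Let $\{K_P\}$ be any finite family of subspaces of a Euclidean space $E$, and fix $q\in(0,1)$. We say that $v^+$ is a *$P$-step* from $v$ if

$$v^+-v\perp K_P,\qquad d_P(v^+)\le q\,d_P(v)+1 .$$

Let $\mathcal K$ consist of $E$ and all intersections of the $K_P$. Let $d$ bound the dimensions of the members of $\mathcal K$ other than $E$. For the flow, we can take $d=\dim\ker T^T$. Choose $\Theta\ge1$ such that

$$\mathbf{dist}(v,K\cap K_P)\le\Theta\,\big(\mathbf{dist}(v,K)+d_P(v)\big)\qquad\text{for all } v,\ P,\ K\in\mathcal K. \tag{7}$$

Such a $\Theta$ exists because the two sides are seminorms with the same kernel.

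Define levels by $\ell(E)=0$ and $\ell(K)=d+1-\dim K$ for $K\ne E$. Define radii by $R_0=0$ and $R_{\ell+1}=4\Theta(R_\ell+1)/(1-q)$. Our Lyapunov function is

$$U(v)=\max_{K\in\mathcal K}\ \Big(|\Pi_Kv|^2+R_{\ell(K)}^2\Big), \tag{8}$$

where $\Pi_K$ is the orthogonal projector onto $K$.

*Lemma 3 (Convex Lyapunov function):* The function $U$ is convex and satisfies

$$|v|^2\le U(v)\le|v|^2+\Gamma^2,\qquad \Gamma:=R_{d+1}\le2\Big(\frac{4\Theta}{1-q}\Big)^{d+1}.$$

If $v^+$ is a $P$-step from $v$, or a convex combination of such steps for different $P$, then $U(v^+)\le U(v)$.

*Proof:* See Appendix C. ■

Near a subspace $K$, the function $U$ ignores motion orthogonal to $K$. A mode either moves only in those directions, or it is so far from its own neutral subspace that dissipation dominates the input. Convexity then handles the mixtures in (6).

*Lemma 4 (Gains of the switched system):* There is a structural constant $\gamma$ with the following properties. Let $v$ be absolutely continuous on $[0,\tau]$, and let the convex weights $\lambda_P$ and the maps $J_P\in\mathcal J_P$ depend on time.

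1. Suppose that $\dot v=-\sum_P\lambda_P(J_Pv-u_P)$ almost everywhere, with $u_P(t)\perp K_P$ and $|u_P(t)|\le s$. Then
$$|v(t)|^2\le|v(0)|^2+\gamma^2s^2 .$$
2. Suppose that $\dot v=-\sum_P\lambda_PJ_Pv+w$ with measurable coefficients. Then
$$\int_0^\tau\sum_P\lambda_P\,d_P(v)\,\mathrm dt\le\gamma\Big(|v(0)|+\int_0^\tau|w|\,\mathrm dt\Big).$$

*Proof:* See Appendix D. ■

We can now prove the main result.

*Theorem 5:* Let Assumptions 1 and 2 hold, let $T$ be arbitrary, and let $\alpha,\mu>0$. There is a structural constant $C$ such that all solutions $\psi$ of (2) and $\tilde\psi$ of (3) satisfy the following for every $t\ge0$.

(a) *Uniform estimate:*
$$\|\tilde\psi(t)-\psi(t)\|\le C\Big(\|\tilde\psi(0)-\psi(0)\|+\sup_{s\le t}\|c(s)\|+\sup_{s\le t}\Big\|\int_0^sw\Big\|\Big).$$

(b) *Integral estimate:*
$$\int_0^t\Big(\|\tilde x-x\|+\|\dot{\tilde\psi}-\dot\psi\|\Big)\le C\Big(\|\tilde\psi(0)-\psi(0)\|+\int_0^t\big(\|c\|+\|w\|\big)\Big).$$

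(c) *No windup:* if $\Psi_s^\star$ contains a point of norm at most $R$ for every $s\le t$, then
$$\|\psi(t)\|\le C\,\big(\|\psi(0)\|+R\big).$$

*Proof:* The norms $|\cdot|$ and $\|\cdot\|$ are equivalent with structural constants. By (6), the difference $\delta=\tilde\psi-\psi$ obeys

$$\dot\delta=-\sum_P\lambda_PJ_P\delta+(c,0)+w. \tag{9}$$

For (a), set $W(t)=\int_0^tw$ and $v=\delta-W$. Then $\dot v=-\sum_P\lambda_P(J_Pv-u_P)$ with $u_P=(c,0)-J_PW$. By Lemma 2, $u_P\perp K_P$ and $|u_P|\le|(c,0)|+b|W|$. Part 1 of Lemma 4 bounds $v$, and hence $\delta=v+W$.

For (b), apply part 2 of Lemma 4 to (9). Vectors in $K_P$ have zero primal part, so $\|\tilde x-x\|\le Cd_P(\delta)$ for every $P$. In addition, (5) gives $|\dot\delta|\le b\sum_P\lambda_Pd_P(\delta)+|(c,0)+w|$. Integrating these two bounds proves (b).

For (c), choose $\psi_s^\star\in\Psi_s^\star$ with $\|\psi_s^\star\|\le R$. Since $F_s(\psi_s^\star)=0$, equation (6) gives

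$$\dot\psi(s)=-\sum_P\lambda_P\big(J_P\psi(s)-J_P\psi_s^\star\big).$$

Part 1 of Lemma 4 applies with $u_P=J_P\psi_s^\star$. That part is proved pointwise in time, so the choice of $\psi_s^\star$ need not be measurable. ■

*Remark 1:* The proof uses only that $\nabla f_t$ is strongly monotone and Lipschitz. Theorem 5 therefore also holds for strongly monotone games with shared constraints.

### C. Consequences

Assumptions 1 and 2 remain in force. The corollaries are proved in Appendix E.

*Corollary 6 (Linear constraints without a Slater point):* Consider the constraints $Tx\le\beta(t)$. Suppose that, for every $t$, they have a solution of norm at most $R$ and that $\|\nabla f_t(0)\|\le R$. Then $\sup_t\|\psi(t)\|\le C(\|\psi(0)\|+R)$. Moreover, for every row $i$ and all $0\le t_1\le t_2$,

$$\int_{t_1}^{t_2}\big(Tx(t)-\beta(t)\big)_i\,\mathrm dt\le C\,\big(\|\psi(0)\|+R\big).$$

Thus the signed cumulative violation is bounded on intervals of any length. The feasible sets may have empty interior, may be disjoint at different times, and may jump.

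*Corollary 7 (Global rate):* Suppose that the problem is time-invariant and $\Psi^\star\neq\emptyset$. Let $R$ be the Euclidean distance from $\psi(0)$ to $\Psi^\star$. Then the trajectory has length at most $CR$, converges to a point of $\Psi^\star$, and satisfies

$$\|x(t)-x^\star\|+\|F(\psi(t))\|\le CR/t\qquad\text{for all }t>0 .$$

*Corollary 8 (Tracking and entrainment):* Suppose that $\Psi_t^\star\ne\emptyset$ for all $t$.

1. For every absolutely continuous selection $\psi_t^\star\in\Psi_t^\star$,
$$\int_0^t\|x(s)-x_s^\star\|\,\mathrm ds\le C\Big(\|\psi(0)-\psi_0^\star\|+\int_0^t\|\dot\psi_s^\star\|\,\mathrm ds\Big).$$
2. Suppose that $g$ is fixed and $\|\nabla f_t(x)-\nabla f_s(x)\|\le\Delta|t-s|$ for all $x$, $s$, $t$. Then $\limsup_{t\to\infty}\|x(t)-x_t^\star\|\le C\Delta$. If $\psi(0)\in\Psi_0^\star$, the bound $C\Delta$ holds for all $t$.
3. Suppose that the data are periodic and the sets $\Psi_t^\star$ all meet one bounded set. Then every trajectory approaches a periodic solution, and all periodic solutions have the same primal part.

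*Corollary 9 (Delays and plant dynamics):* Suppose that the problem is time-invariant and $\Psi^\star\ne\emptyset$. There is a structural $\epsilon_0>0$ with the following property. If $\dot{\tilde\psi}=-F(\tilde\psi)+w$ and, for some finite $w_0$ and all $t$,

$$\int_0^t\|w\|\le w_0+\epsilon_0\int_0^t\|\dot{\tilde\psi}\|, \tag{10}$$

then $\tilde\psi$ has finite length and converges to a point of $\Psi^\star$. Condition (10) holds in each of the following cases.

1. Every component of $F$ reads every component of the state with its own measurable delay. All delays are below a structural threshold, and the state is constant before time zero.
2. The vector $Tx$ in the definition of $e$ is replaced by the output $H\sigma$ of a plant $\epsilon\dot\sigma=A\sigma+Bx$. Here $A$ is Hurwitz, $T=-HA^{-1}B$, and $\epsilon$ is below a threshold that depends only on $(A,B,H)$ and the structural data.

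*Remark 2 (Discrete time):* Lemma 3 also applies directly to algorithms. By Appendix D and convexity, Theorem 5(c) holds for the forward Euler discretization of (2) with any step size up to $a/b^2$.

It also applies, without strong convexity, to the Douglas–Rachford iteration for minimizing $g_t$ over the range of $T$. With $\Pi$ the Euclidean projector onto that range, the iteration is

$$s^+=s-\pi+\Pi(2\pi-s),\qquad \pi=\mathbf{prox}_{\mu g_t}(s).$$

By (4), its secants are convex combinations of the matrices $N_P=\frac12\big(I+(2\Pi-I)(2P-I)\big)$. Each $N_P$ is the average of $I$ and an orthogonal matrix. It therefore contracts the orthogonal complement of its fixed subspace and leaves that complement invariant. Suppose that each iteration map has a fixed point $s^\star$ with $\|s^\star\|\le R$. After scaling by $1/R$, the map $s\mapsto N_Ps+(I-N_P)s^\star$ is a $P$-step. Hence $\|s_k\|^2\le\|s_0\|^2+\Gamma^2R^2$ for all $k$. This covers time-varying linear programs.

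### D. Limits of the result

The constant in Theorem 5 is explicit, but it grows exponentially with $\dim\ker T^T$. The next proposition shows that exponential growth can occur and that the restriction on the regularizers matters.

*Proposition 10:* The following statements hold for all $\alpha,\mu>0$.

1. For every $k\geq1$, there is a graph with $74k+62$ edges and degree at most five with this property. Let $T$ be its edge-node incidence matrix and $f=\|x\|^2/2$. Some switching among scalar polyhedral regularizers satisfies the hypothesis of Theorem 5(c) with $R=\sqrt{31}$ and drives $\psi(0)=0$ to a state with $\|y\|\ge1.5^k$.
2. For $T=[1\ \ 1]^T$ and every sufficiently large $t$, there is a fixed problem with two linear inequalities, $m_f=L_f=1$, and $R\le2$ in Corollary 7, such that $|x(t)-x^\star|=1/(2\alpha t)$.
3. Let $g$ be the indicator function of a closed convex cone and $f=\|x\|^2/2$. For every $T$ there is a finite $C$ in Theorem 5(a) if and only if the cone is polyhedral.
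4. Let $f(x)=(x-1)^2/2$, $T=[1\ \ 0]^T$, and $g=\|\cdot\|$ on $\mathbb R^2$. Then $\Psi^\star\neq\emptyset$, but some trajectory has $\int_0^\infty|x-x^\star|\,\mathrm dt=\infty$.

*Proof:* See Appendix F. ■

Part 2 shows that the finite time in [1] cannot be bounded uniformly in the data, and that the rate in Corollary 7 is sharp. Part 4 excludes exponential convergence for a group lasso penalty with zero $\ell_1$ weight. The group lasso case of [1, Lemma 1], which relies on [22, Lemma 2.3], therefore needs an additional hypothesis. We have not used that lemma.

## IV. Concluding remarks

For a smooth strongly convex cost with polyhedral or separable regularizers, the PAL flow is robust without any rank condition, constraint qualification, or error bound. Redundant constraints rule out a data-independent exponential rate, but finite incremental gains remain. These gains suffice for boundedness, tracking, entrainment, and robustness to small delays.

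Our estimates require a fixed matrix $T$, and the analysis of the flow requires strong convexity. We do not know whether Theorem 5 has an analogue for the flow when $f_t$ is only convex.

## Appendix

### A. Proof of Lemma 1

The proximal operator of a scalar convex function is nondecreasing and nonexpansive. Its secant slopes lie in $[0,1]$, so (4) holds with $\mathcal P=\{0,1\}$.

For a polyhedral block, fix a nonempty index set $I$ and an index set $I'$. Let $P$ be the projector onto

$$V=\{z:\ \langle a_j-a_k,z\rangle=0\ \ (j,k\in I),\quad \langle a'_j,z\rangle=0\ \ (j\in I')\}.$$

Consider the points $v=\pi+\mu\nu$ such that:

- $\pi$ is feasible, the indices in $I$ attain the maximum at $\pi$, and those in $I'$ are tight;
- $\nu\in\omega\operatorname{conv}\{a_j\}_{j\in I}+\operatorname{cone}\{a_j'\}_{j\in I'}$.

These points form a polyhedron on which $\pi=\mathbf{prox}_{\mu g}(v)$. For any two of them, $\pi-\pi'\in V$ and $\nu-\nu'\perp V$, so $\pi-\pi'=P(v-v')$. Finitely many such polyhedra cover the space. Splitting a segment into pieces that each lie in one polyhedron proves (4).

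For several blocks, take block-diagonal projectors and multiply the convex weights.

### B. Proof of Lemma 2

Let $\psi-\psi'=(\xi,\eta)$. If $\xi\neq0$, put $u=\xi/\|\xi\|$ and write

$$\big(\nabla f_t(x)-\nabla f_t(x')\big)/\|\xi\|=\kappa u+p,\qquad p^Tu=0 .$$

The matrix $Q=\kappa I+pu^T-up^T$ maps $\xi$ to the difference of the gradients. It satisfies

$$Q+Q^T\succeq2m_fI,\qquad\|Q\|\le L_f. \tag{11}$$

If $\xi=0$, take $Q=m_fI$. By (4), equation (6) holds with

$$J_P(\xi,\eta)=\big(Q\xi+T^T\eta+T^T\rho/\mu,\ -\alpha\rho\big),\qquad \rho=(I-P)T\xi-\mu P\eta .$$

Choosing the weights of least norm makes them measurable.

For a small $\varepsilon>0$, define

$$\langle(\xi,\eta),(\xi',\eta')\rangle_*=\xi^T\xi'+\tfrac1\alpha\eta^T\eta'+\varepsilon\big(\eta^TT\xi'+\eta'^TT\xi\big).$$

This form is positive definite if $\varepsilon^2\alpha\|T\|^2\le1/4$. For $(0,k)\in K_P$, we have $\langle(\xi,\eta),(0,k)\rangle_*=\eta^Tk/\alpha$. Since $k^T\rho=0$, both $(c,0)$ and the range of $J_P$ are orthogonal to $K_P$. The map $J_P$ vanishes on $K_P$ and is bounded by (11), which gives the last inequality in (5).

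Now let $v=(\xi,\eta)$ be arbitrary. The two terms of $\rho$ are orthogonal in the Euclidean sense, and direct expansion gives

$$\langle v,J_Pv\rangle_*=\xi^TQ\xi+\tfrac1\mu\|\rho\|^2+\varepsilon\Big(\|T^T\eta\|^2+\big(Q\xi+\tfrac1\mu T^T\rho\big)^TT^T\eta-\alpha\rho^TT\xi\Big).$$

By Young's inequality, the expression multiplying $\varepsilon$ is at least

$$\tfrac12\|T^T\eta\|^2-\big(L_f^2+\tfrac\alpha2\|T\|\big)\|\xi\|^2-\big(\tfrac1{\mu^2}\|T\|^2+\tfrac\alpha2\|T\|\big)\|\rho\|^2 .$$

Since $\|\rho\|\ge\mu\|P\eta\|$, a sufficiently small structural $\varepsilon$ yields

$$\langle v,J_Pv\rangle_*\ge\tfrac{m_f}2\|\xi\|^2+\tfrac\mu2\|P\eta\|^2+\tfrac\varepsilon2\|T^T\eta\|^2 .$$

The right-hand side is a positive semidefinite quadratic form with kernel $K_P$, and it does not depend on $Q$. As $\mathcal P$ is finite, it is at least $a\,d_P(v)^2$ for a structural $a>0$.

### C. Proof of Lemma 3

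The function $U$ is a maximum of convex functions. The term $K=E$ gives the lower bound. The upper bound and the estimate of $\Gamma$ follow from the definitions. By convexity, it suffices to treat one $P$-step.

Let $K$ attain the maximum in (8) at $v^+$, and put $\ell=\ell(K)$.

*Case 1: $K\subseteq K_P$.* Then $\Pi_Kv^+=\Pi_Kv$, so $U(v^+)=|\Pi_Kv|^2+R_\ell^2\le U(v)$.

*Case 2: $K\not\subseteq K_P$.* Then $K'=K\cap K_P$ belongs to $\mathcal K$ and has level at least $\ell+1$. Comparing the term of $K$ in (8) with those of $E$ and $K'$ gives

$$\mathbf{dist}(v^+,K)\le R_\ell,\qquad \mathbf{dist}^2(v^+,K')\ge R_{\ell+1}^2-R_\ell^2\ge(R_{\ell+1}-R_\ell)^2 .$$

By (7),

$$d_P(v^+)\ge\frac{R_{\ell+1}-R_\ell}{\Theta}-R_\ell\ge\frac{2(R_\ell+1)}{1-q}. \tag{12}$$

In particular, $1\le(1-q)d_P(v^+)/2$. The definition of a step then gives $d_P(v)\ge\frac{1+q}{2q}d_P(v^+)$, and hence $d_P(v)^2\ge(2-q)\,d_P(v^+)^2$.

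The projections of $v$ and $v^+$ onto $K_P$ coincide. Using (12), we obtain

$$|v|^2-|v^+|^2=d_P(v)^2-d_P(v^+)^2\ge(1-q)\,d_P(v^+)^2\ge R_\ell^2 .$$

Therefore $U(v^+)\le|v^+|^2+R_\ell^2\le|v|^2\le U(v)$.

### D. Proof of Lemma 4

Set $h=a/b^2$, $q=1-a^2/(2b^2)$, and $\gamma=h\Gamma$.

*Part 1.* By scaling, we may assume that $hs=1$. The case $s=0$ follows by taking a limit.

A map $J\in\mathcal J_P$ vanishes on $K_P$ and maps into $K_P^\perp$. For $z\in K_P^\perp$, (5) gives

$$|(I-hJ)z|^2\le(1-2ha+h^2b^2)|z|^2\le q^2|z|^2 .$$

Thus $v-h(J_Pv-u_P)$ is a $P$-step from $v$. The point $v+h\dot v$ is a convex combination of these steps, so $U(v+h\dot v)\le U(v)$.

The function $U(v(t))$ is absolutely continuous. By convexity, for almost every $t$,

$$\frac{\mathrm d}{\mathrm dt}U(v(t))\le\frac{U(v+h\dot v)-U(v)}h\le0 .$$

Hence $|v(t)|^2\le U(v(0))\le|v(0)|^2+\Gamma^2$, and undoing the scaling proves the claim.

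*Part 2.* The set $\mathcal J_P$ is closed under taking the adjoint $J^\dagger$ with respect to $\langle\cdot,\cdot\rangle_*$. Indeed, $J^\dagger$ also vanishes on $K_P$, maps into $K_P^\perp$, and has the same norm and quadratic form as $J$.

Let $u_P(t)$ be the unit vector in the direction of $v(t)-\Pi_{K_P}v(t)$, or zero if this vector vanishes. Then $\langle u_P,v\rangle_*=d_P(v)$. Solve backward in time

$$\dot p=\sum_P\lambda_P\big(J_P^\dagger p-u_P\big),\qquad p(\tau)=0 .$$

Part 1, applied in reversed time, gives $|p(t)|\le\gamma$. Moreover,

$$\frac{\mathrm d}{\mathrm dt}\langle p,v\rangle_*=-\sum_P\lambda_Pd_P(v)+\langle p,w\rangle_* .$$

Integration over $[0,\tau]$ completes the proof.

### E. Proofs of Corollaries 6–9

We first record a global primal error bound. For scalar blocks, it is closely related to the boundedness of weighted pseudoinverses [23]. If $\Psi_t^\star\ne\emptyset$, then for every $\psi=(x,y)$,

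$$\|x-x_t^\star\|\le C\|F_t(\psi)\|. \tag{13}$$

To prove this, let $\delta=\psi-\psi_t^\star$ and use (6) to write $F_t(\psi)=\bar J\delta$ with $\bar J=\sum_P\lambda_PJ_P$. Both $z(s)=e^{-s\bar J}\delta$ and $-\dot z(s)=e^{-s\bar J}F_t(\psi)$ solve $\dot v=-\bar Jv$. By part 2 of Lemma 4, the primal part $z_x$ is integrable, and $\int_0^\infty\|\dot z_x\|\le C\|F_t(\psi)\|$. Hence $z_x(s)\to0$, and $\delta_x=-\int_0^\infty\dot z_x$ gives (13).

We also use that, by (5) and (6), the distance $|\psi-\psi'|$ between two solutions of (2) is nonincreasing.

*Corollary 6.* Let $x_0$ be feasible at time $t$ with $\|x_0\|\le R$. Optimality and strong convexity give

$$\|x_t^\star-x_0\|\le\|\nabla f_t(x_0)\|/m_f\le CR .$$

The vector $-\nabla f_t(x_t^\star)$ is a nonnegative combination of active rows of $T$. By Carathéodory's theorem, these rows can be taken linearly independent. There are finitely many sets of rows, so some multiplier has norm at most $CR$. Theorem 5(c) now bounds $\psi$.

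Finally, $\mathbf{prox}_{\mu g_t}(\cdot)\le\beta(t)$ implies $\dot y\ge\alpha(Tx-\beta)$ componentwise. Integrating this inequality bounds the violation.

*Corollary 7.* Theorem 5(b), with $\tilde\psi$ the nearest equilibrium, gives $\int_0^\infty\|\dot\psi\|\le CR$. Thus $\psi$ converges, and its limit is a zero of $F$.

For each $s>0$, the distance $|\psi(t+s)-\psi(t)|$ is nonincreasing in $t$. Therefore so is $|\dot\psi(t)|$, and $t|\dot\psi(t)|\le CR$. Inequality (13) gives the primal bound.

*Corollary 8.* For part 1, note that $\psi_t^\star$ solves (3) with $c=0$ and $w=\dot\psi_t^\star$, and apply Theorem 5(b).

For part 2, let $\bar\psi$ solve (2) with $\bar\psi(0)\in\Psi_0^\star$. It is continuously differentiable and has zero initial velocity. The shifted curve $\bar\psi(\cdot+s)$ solves (3) with $w=0$ and $\|c\|\le\Delta s$. Theorem 5(a) gives

$$\|\bar\psi(t+s)-\bar\psi(t)\|\le C\big(\Delta s+o(s)\big).$$

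Letting $s\downarrow0$ yields $\|F_t(\bar\psi(t))\|\le C\Delta$, and (13) gives $\|\bar x(t)-x_t^\star\|\le C\Delta$. For any other solution, Theorem 5(b) shows that $x-\bar x$ and its derivative are integrable. Hence $x-\bar x\to0$.

For part 3, the period map is nonexpansive and has bounded orbits by Theorem 5(c). A nonexpansive self-map of a Hilbert space with a bounded orbit has a fixed point [24]. Thus a periodic solution $\psi_p$ exists.

By Theorem 5(b), $\psi-\psi_p$ converges to a constant $k$ with zero primal part. The shifts of $\psi$ by multiples of the period converge to $\psi_p+k$, which is therefore also a periodic solution. Applying the same argument to a periodic $\psi$ shows that its primal part equals that of $\psi_p$.

*Corollary 9.* Let $C$ be the constant in Theorem 5 and set $\epsilon_0=1/(2C)$. Comparing $\tilde\psi$ with an equilibrium $\psi^\star$ in part (b) and using (10), we obtain

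$$\int_0^t\|\dot{\tilde\psi}\|\le2C\big(\|\tilde\psi(0)-\psi^\star\|+w_0\big)\qquad\text{for all }t .$$

Thus $\tilde\psi$ converges and $F(\tilde\psi)$ is integrable, so the limit lies in $\Psi^\star$.

If all delays are at most $\tau$, Lipschitz continuity of $F$ gives $\|w(t)\|\le C\int_{t-\tau}^t\|\dot{\tilde\psi}\|$. Integration yields (10) for small $\tau$.

For the plant, $\zeta=\sigma+A^{-1}B\tilde x$ satisfies

$$\dot\zeta=A\zeta/\epsilon+A^{-1}B\dot{\tilde x},\qquad H\sigma-T\tilde x=H\zeta .$$

Since $A$ is Hurwitz, $\int_0^t\|\zeta\|\le c_1\epsilon\big(\|\zeta(0)\|+\int_0^t\|\dot{\tilde x}\|\big)$, where $c_1$ depends only on $A$ and $B$. Also, $\|w\|\le C\|H\zeta\|$ because $I-\mathbf{prox}_{\mu g}$ is nonexpansive. This gives (10) for small $\epsilon$.

### F. Proof of Proposition 10

*Part 1.* The construction imitates a cascaded charge pump. Regard $y$ as a flow on the edges, so that $\ker T^T$ is the space of circulations.

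Call an edge *on* if its regularizer is the indicator of $\{0\}$, and *off* if its regularizer is zero. With the set of on edges fixed, the dynamics are linear. By Appendix B, $x$ tends to zero and $y$ tends to the Euclidean projection of its initial value onto the circulations supported on the on edges. We describe a finite sequence of such limits. Since each phase is nonexpansive, long finite dwell times approximate the result arbitrarily well.

For $0\le i\le k$ and $j\in\{1,2\}$, take vertex-disjoint directed cycles indexed by $(i,j)$. Each consists of a path of $30$ edges and one closing edge. For each $(i,j)$ with $i\geq1$, add two hub nodes and six connecting edges. These place the paths $(i-1,1)$ and $(i-1,2)$ from the first hub to the second, and the path $(i,j)$ from the second hub to the first. This graph has the stated size and degree.

In the *idle* phase, the cycles are on and all connecting edges are off. Each cycle then keeps a constant current $I_{i,j}$. We use two operations.

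*Charging.* Assign the regularizer $g(z)=z$ to the edges of a cycle $(0,j)$. The indicator vector of this cycle, together with $x=0$, is an equilibrium of norm $\sqrt{31}$. The limit has $I_{0,j}=1$, and the other currents are unchanged. In all other phases, $\psi=0$ is an equilibrium.

*Pumping $(i,j)$.* Turn off the three closing edges involved and turn on the six connecting edges. The three branches have $32$ edges each. The projection first multiplies their currents by $30/32$. It then projects them onto the plane where the third current is the sum of the first two. Returning to the idle phase multiplies them by $30/31$. The net update is

$$I_{i,j}\ \leftarrow\ \tfrac\theta3\big(I_{i-1,1}+I_{i-1,2}+2I_{i,j}\big),\qquad\theta=\tfrac{900}{992}.$$

Only these three cycles are affected.

We claim that, from any idle state, $I_{i,j}\ge1.5^i$ can be reached while changing only $I_{i,j}$ and currents at lower levels. Charging proves the claim for $i=0$. For $i\ge1$, repeatedly bring both currents at level $i-1$ to at least $1.5^{i-1}$, and then pump. The lower limit of $I_{i,j}$ under these repetitions is at least

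$$\frac{2\theta}{3-2\theta}\,1.5^{i-1}>1.53\cdot1.5^{i-1}.$$

Finitely many repetitions therefore suffice. At level $k$, the limiting state has $\|y\|\ge\sqrt{31}\cdot1.5^k$, which proves the statement.

*Part 2.* Let $0<\delta\le\min(1,\mu)$. Take $f(x)=(x-2-\delta/2)^2/2$ and the constraints $x\le0$, $x\le\delta$. The primal-dual solution is $x^\star=0$, $y^\star=(2+\delta/2,\,0)$. Substitution shows that

$$x(t)=\delta/2,\qquad y(t)=\big(1+\alpha\delta t/2,\ \ 1-\alpha\delta t/2\big)$$

solves (2) for $0\le t\le1/(\alpha\delta)$. Its initial distance to the solution is below $2$. Choose $\delta=1/(\alpha t)$.

*Part 3.* The polyhedral case follows from Theorem 5. Suppose that the cone $\mathcal C$ is not polyhedral. Then neither is its polar $\mathcal C^\circ$. Mirkil's theorem [25] states that a finite-dimensional closed convex cone is polyhedral if all its two-dimensional projections are closed. Hence there is a matrix $T\in\mathbb R^{m\times2}$ for which $T^T\mathcal C^\circ$ is not closed.

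Choose a constant $c$ in the closure of $T^T\mathcal C^\circ$ but outside this set, and let $w=0$. An equilibrium of (3) would satisfy

$$x+T^Ty=c,\qquad Tx\in\mathcal C,\qquad y\in\mathcal C^\circ,\qquad y^TTx=0 .$$

Then $\|x\|^2=c^Tx\le0$, so $c=T^Ty$, which is a contradiction.

The field $G=F-(c,0)$ comes from a convex-concave function. It is thus monotone in the inner product $\xi^T\xi'+\eta^T\eta'/\alpha$, which we use for the rest of this part. For every $\phi$, the derivative of half the squared distance from $\tilde\psi$ to $\phi$ is at most $\langle G(\phi),\phi-\tilde\psi\rangle$.

If $\tilde\psi$ were bounded, a cluster point $\phi_0$ of its time averages would satisfy $\langle G(\phi),\phi-\phi_0\rangle\ge0$ for all $\phi$. Taking $\phi=\phi_0-sG(\phi_0)$ and $s\downarrow0$ would give $G(\phi_0)=0$, which is impossible. Thus $\tilde\psi$ is unbounded, whereas $\psi\equiv0$ solves (2). This contradicts Theorem 5(a) for every finite $C$.

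*Part 4.* Here $x^\star=0$ and $y^\star=(1,0)$. Put $v=y+Tx/\mu$, $r=\max(1,\|v\|)$, and $p=v/r$. Then (2) reads

$$\dot x=1-x-p_1,\qquad\dot y=\alpha\mu(p-y).$$

Start from $x(0)=0$ and $y(0)=(0,1)$. Since $\|p\|\le1$, the variable $x$ is bounded and $\|y\|\le1$. Consequently, $r$ is bounded and $1-1/r\le|x|/\mu$. The equation $\dot y_2=-\alpha\mu(1-1/r)y_2$ gives

$$y_2(t)\ge\exp\Big(-\alpha\int_0^t|x|\Big).$$

If $|x|$ were integrable, then $p_2=y_2/r$ would be bounded away from zero. We would have $p_1\le1-c_0$ for some $c_0>0$, and hence $\dot x\ge c_0-x$. This gives $\liminf_{t\to\infty}x(t)\ge c_0$, which contradicts integrability.
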